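# ON PERIMETER-PENALIZED ESTIMATION OF DENSITY LEVEL SETS: A THRESHOLD AT DIMENSION FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the level set $\{f\ge\lambda\}$ of a density on $\mathbb R^N$ by maximizing a kernel-smoothed empirical excess mass minus a multiple of the Euclidean perimeter. This amounts to thresholding the total variation denoiser, which solves a convex problem. Suppose that the level set is bounded, that its boundary is $C^{1,1}$, and that near the boundary $|f-\lambda|$ grows at least like the $\alpha$th power of the distance to it. The density need not be continuous. We find the best polynomial Hausdorff rate that small deterministic tuning parameters can give, uniformly over the class and for all moments of the error. Its exponent is
$$1/\max\{2\alpha+(N+1)/2,\ \ 2\alpha+N-2,\ \ \alpha+N-1\}.$$
This is the minimax exponent if and only if $N\le\min\{5,3+2\alpha\}$. For $N=2$, and for $N=3$ with $\alpha\ge1/2$, the minimax rate is attained exactly, logarithm included. We also give upper bounds for boundaries of Hölder smoothness $1<\gamma<2$. The main proof builds, scale by scale, a random foliation whose mean curvature absorbs the sampling noise.

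*Key words and phrases.* Density level set, excess mass, total variation, Hausdorff distance, minimax rate, calibration.

## 1. The problem

An independent sample $X_1,\dots,X_n$ is drawn from an unknown density $f$ on $\mathbb R^N$, $N\ge2$. Given $\lambda>0$, we want to recover $G=\{f\ge\lambda\}$ in the Hausdorff distance $d_\infty$.

The set $G$ maximizes the excess mass $\int_E(f-\lambda)$. Hartigan (1987), Müller and Sawitzki (1991) and Polonik (1995) therefore maximized its empirical version over a class of sets. Tsybakov (1997) asked whether this principle yields optimal rates. For boundaries of smoothness $\gamma$, and densities that leave the level $\lambda$ with exponent $\alpha$, he found the minimax rate
$$\psi_n=(\log n/n)^{\gamma/((2\alpha+1)\gamma+N-1)}.\tag{1}$$
To attain it he gave up global maximization. His estimator cuts a star-shaped set into sectors about a known center and searches a net of polynomials in each sector.

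We study a global version of the principle that needs neither a center nor a net. Let $K$ be a smooth radial probability density that is positive on the open unit ball and zero elsewhere. Put $K_h=h^{-N}K(\cdot/h)$ and $\hat f=n^{-1}\sum_iK_h(\cdot-X_i)$. Write $|E|$ for volume and $P(E)$ for Euclidean perimeter in the sense of De Giorgi. For $\beta>0$ and a large ball $\Omega$, let $\hat E$ maximize
$$J(E)=\int_E(\hat f-\lambda)\,dx-\beta P(E),\qquad E\subset\Omega.\tag{2}$$
Any measurable choice of maximizer is allowed. The estimator $\hat G$ is the closed support of Lebesgue measure on $\hat E$, or $\{0\}$ if $|\hat E|=0$.

Problem (2) has an exact convex relaxation [Chan, Esedoglu and Nikolova (2006)]. In fact one convex problem serves all levels. Let $\hat u$ minimize
$$\tfrac12\int(u-\hat f)^2+\beta\int|Du|\tag{3}$$
over functions vanishing outside $\Omega$. This is the denoiser of Rudin, Osher and Fatemi (1992), and $\{\hat u\ge\lambda\}$ maximizes (2) for every $\lambda>0$ [see Chambolle (2004)].

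The perimeter measures only one derivative, so it is not evident that (2) can profit from smoothness $\gamma>1$. For total variation on a grid, Hütter and Rigollet (2016) obtain the rates of Lipschitz boundaries, and they note that their technique gives no improvement for smoother ones. Recent pointwise results of Zhang (2026) and Chatterjee and Ghoshal (2026) also concern grids and graphs. For the Euclidean perimeter, Chambolle, Duval, Peyré and Poon (2017) and Iglesias and Mercier (2020) prove Hausdorff convergence of level sets under deterministic noise that is small, in a Lebesgue norm, relative to the penalty. At the tunings that matter here, the sampling noise is much larger than $\beta$.

Among other methods, histograms attain (1) for $\gamma=1$ [Singh, Scott and Nowak (2009)]. The plug-in rates of Rigollet and Vert (2009) and Rodríguez-Casal and Saavedra-Nieves (2019) rest on smoothness of $f$, which we do not assume.

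We show that (2) improves polynomially on the Lipschitz rate in every dimension when $1<\gamma\le2$. For $\gamma=2$ we determine its exact exponent, in the sense of all moments. In the usual case $\alpha=1$, that exponent is minimax precisely for $N\le5$.

The boundary has dimension $N-1$, and four is the critical dimension for an elastic interface in a random field. Dembin, Elboim and Peled (2025) proved this for height functions with quadratic energy; see also Otto, Palmieri and Wagner (2025). Their arguments use an exact shift identity for that energy, which the perimeter does not satisfy. Our maximizer is also not known to be a graph.

We therefore construct a calibration. It is the normal field of a random foliation whose leaves nearly solve the Euler–Lagrange equation in the noise. We build the foliation by successive reparametrizations, using a cancellation that goes back to Moser's (1988) work on periodic minimal foliations. Between the steps, spatial averaging reduces the error.

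## 2. The class of densities

Fix $1<\gamma\le2$, $\alpha\ge0$, $R,L>0$ and $0<b\le\lambda/2$. Put $d=N-1$ and $\Omega=B(0,R+1)$, and let $\delta(x)$ be the distance from $x$ to $\partial G$. The class $\mathcal F(\gamma,\alpha)$ consists of the densities for which $G$ is a nonempty closed subset of $B(0,R)$ and the following two conditions hold.

**A1.** Each $x\in\partial G$ has a unit vector $\nu$ such that, for all $v\in\mathbb R^N$,
$$v\cdot\nu>L|v|^\gamma\ \Rightarrow\ x+v\notin G,\qquad v\cdot\nu<-L|v|^\gamma\ \Rightarrow\ x+v\in G.$$

**A2.** $|f(x)-\lambda|\ge b\min\{\delta(x),1\}^\alpha$ for $x\notin\partial G$.

For $\gamma=2$, A1 says that a ball of radius $1/(2L)$ rolls on both sides of the boundary. The set $G$ may have holes and several components. The case $\alpha=0$ is a jump.

EXAMPLE. A $C^2$ density that vanishes at infinity and attains $\lambda$ as a regular value belongs to $\mathcal F(2,1)$ for suitable $R,L,b$.

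Call the class *large* if $R$, $L$ and $1/b$ exceed a threshold depending on $N,\gamma,\alpha,\lambda$ and $K$. A large class contains one of Tsybakov's star-shaped classes. By his Theorems 1 and 4, no estimator then converges uniformly in $d_\infty$ faster than (1). Only the lower bounds below need largeness.

## 3. Upper bounds for $\mathcal F(\gamma,\alpha)$

Define
$$\Theta_0=2\alpha+1+\frac d\gamma,\qquad \Theta_1=\Theta_0+(d-4)\Big(1-\frac1\gamma\Big),\qquad \Theta_2=\Theta_0+(d-2)\Big(1-\frac1\gamma\Big)-\alpha,$$
and $\Theta=\max\{\Theta_0,\Theta_1,\Theta_2\}$. Thus $\psi_n=(\log n/n)^{1/\Theta_0}$. In this section the penalty is tied to the bandwidth by
$$\beta=c_\beta h^{\alpha+2/\gamma-1},\qquad 0<c_\beta\le \frac{b\min\{1,L^{-2/\gamma}\}}{100N},\tag{4}$$
where $c_\beta$ is fixed. Both theorems concern the event
$$\big|(\hat E\,\triangle\,G)\cap\{\delta>6h\}\big|=0\quad\text{and}\quad d_\infty(\hat G,G)\le14h.\tag{5}$$

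**THEOREM 1.** *Let $N\ge2$, $1<\gamma\le2$, $\alpha\ge0$ and $0<\kappa<1/\Theta$. Take $h=n^{-\kappa}$ and $\beta$ as in (4). For every $Q>0$ and all large $n$, (5) has probability at least $1-n^{-Q}$, uniformly over $\mathcal F(\gamma,\alpha)$.*

In low dimensions there is no loss at all.

**THEOREM 2.** *Let $1<\gamma\le2$. Suppose that $N=2$ and $\alpha\ge0$, or that $N=3$ and $\alpha\ge1-1/\gamma$. For every $Q>0$ there is a constant $A$ such that, with $h=A\psi_n$ and $\beta$ as in (4), (5) has probability at least $1-n^{-Q}$ for all large $n$, uniformly over $\mathcal F(\gamma,\alpha)$.*

Both theorems are proved in Section 6.

REMARK 1. Since $d_\infty(\hat G,G)$ is bounded, the theorems also bound its moments. In particular, Theorem 2 gives the minimax rate for any prescribed power loss. We always have $\Theta<2\alpha+N$, so Theorem 1 beats the rate for Lipschitz boundaries in every dimension.

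REMARK 2. The three exponents have a heuristic reading. The exponent $\Theta_0$ comes from the noise in a plate of thickness $h$ and width $h^{1/\gamma}$, which limits every estimator. The other two come from spurious droplets of diameter $h$. Such a droplet pays for its perimeter through a Gaussian fluctuation ($\Theta_1$) or through a few sample points ($\Theta_2$).

## 4. The exact exponent for $C^{1,1}$ boundaries

For $\gamma=2$,
$$\Theta_0=2\alpha+\frac{N+1}2,\qquad\Theta_1=2\alpha+N-2,\qquad\Theta_2=\alpha+N-1.$$
The last two exponents remain even when $h$ and $\beta$ are chosen separately.

**THEOREM 3.** *Let $N\ge3$, $\alpha\ge0$, and let $\mathcal F(2,\alpha)$ be large. There are $c,c_0,Q>0$ such that, for all large $n$ and all $h,\beta\in(0,c_0]$,*
$$\sup_{f\in\mathcal F(2,\alpha)}\mathbb P_f\Big(d_\infty(\hat G,G)>c\,n^{-1/\max\{\Theta_1,\Theta_2\}}\Big)\ge n^{-Q}.$$

Section 6 contains the proof. Call $\kappa$ *attainable* if some deterministic sequences $h_n,\beta_n\in(0,c_0]$ give
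$$\sup_{f\in\mathcal F(2,\alpha)}\mathbb E_f\big[n^\kappa d_\infty(\hat G,G)\big]^j=O(1)\qquad\text{for every }j\ge1.$$
For $N=2$ take $c_0=1$. Asking for all $j$ corresponds to Tsybakov's requirement that a rate hold for all losses of polynomial growth.

**COROLLARY.** *For $N\ge2$ and a large class $\mathcal F(2,\alpha)$, the supremum of the attainable exponents is $1/\Theta$. It equals the minimax exponent $2/(4\alpha+N+1)$ if and only if $N\le\min\{5,3+2\alpha\}$.*

Indeed, Theorem 1 gives every $\kappa<1/\Theta$. The minimax bound (1) excludes $\kappa>1/\Theta_0$. If $\Theta>\Theta_0$, then $N\ge4$, and Theorem 3 with $j$ large excludes $\kappa>1/\Theta$.

For $\alpha=1$ the exponents compare as follows.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Minimax, $\gamma=1$ | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 | 1/9 |
| Estimator (2), $\gamma=2$ | 2/7 | 1/4 | 2/9 | 1/5 | 1/6 | 1/7 |
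| Minimax, $\gamma=2$ | 2/7 | 1/4 | 2/9 | 1/5 | 2/11 | 1/6 |

## 5. An extension and some limitations

**E1.** The results give uniform rates for the denoiser (3). Let $f$ be Lipschitz, and suppose that it belongs to $\mathcal F(2,1)$, with the same $R,L,b$, at every level in a compact interval $I\subset(0,\infty)$. The constants in our proofs are uniform in $\lambda\in I$, so (5) holds simultaneously on a grid of levels of mesh $h$.

If $|f(x)-\lambda|>6h\operatorname{Lip}(f)$, then $\delta(x)>6h$. Hence, with probability at least $1-n^{-Q}$, we have $|\hat u-f|\le Ch$ almost everywhere on $\{f\in I'\}$, for any compact $I'$ in the interior of $I$. The resulting rate is $(\log n/n)^{2/(N+5)}$ for $N=2,3$. For $N=4,5$ it is $n^{-2/(N+5)+\epsilon}$ for any $\epsilon>0$.

**E2.** Outside Theorem 2 we determine exponents only, not logarithmic factors. Theorem 3 treats $\gamma=2$, uses annular level sets, and concerns events of polynomially small probability, so it does not determine the median error. The tuning (4) uses the parameters of the class. We do not analyze discretizations of (2), and the proofs do not apply to the anisotropic perimeter of a square grid.

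## 6. Proofs

Constants $C,c$ do not depend on $n$ or $f$, nor on $A$ in Theorem 2, and $n$ is large. "With high probability" means with probability at least $1-n^{-Q}$. We increase $Q$ as needed to absorb unions of $n^C$ events. For the Gauss–Green, change of variables and slicing formulas for sets of finite perimeter, see Maggi (2012, Chapters 12–18).

### Reduction to a property of the noise

For Theorems 1 and 2 put
$$r=\tfrac14\min\{1,L^{-2/\gamma}\}h^{2/\gamma-1},\qquad \ell=\sqrt{rh},\qquad p=2N.$$
Then $h/r\to0$, and (4) gives $25N\beta/r\le bh^\alpha$.

A *frame* is a Cartesian coordinate system $(y,z)\in\mathbb R^d\times\mathbb R$. Within a frame, $\nabla$, $\operatorname{div}$, $\Delta$ and convolution act on $y$ only. The full divergence is written $\operatorname{Div}$. Fix a net of at most $n^C$ frames such that every frame with origin $x_0\in B(0,R+2)$ agrees with one of them to within $h/10$ on $B(x_0,1)$. Put
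$$D=\{|y|<\ell\},\qquad Z=D\times(-h,h),\qquad q(y)=4|y|^2/r.$$
Given a smooth function $\xi$ on $\mathbb R^N$, define the *residual* of a family of graphs $z=w(y,s)$ by
$$\mathcal R[w]=w_s\{\operatorname{div}\Phi(\nabla w)+\xi(y,w)\},\qquad\Phi(v)=v/\sqrt{1+|v|^2}.$$

**DEFINITION 1.** The function $\xi$ is *tame* if it has the following two properties.

**T1.** On $B(0,R+2)$ we have $\xi=\operatorname{Div}F+g$, with $F$ smooth, $|F|\le1/2$ and $|g|\le1/r$.

**T2.** In each frame of the net there are smooth $w:\bar Z\to\mathbb R$ and $F:\bar Z\to\mathbb R^d$ such that
$$|w-s-q|\le h/10,\qquad|\nabla w|\le1,\qquad\tfrac12\le w_s\le2,\qquad\mathcal R[w]\le\operatorname{div}F+12N/r,$$
and $F^*(y)=\max_s|F(y,s)|$ satisfies
$$F^*\le c_1,\qquad\Big(|D|^{-1}\int_DF^{*p}\Big)^{1/p}\le c_1h/\ell.$$

Here $c_1=c_1(N)$ is a small constant, chosen in the proof of Lemma 1.

**DEFINITION 2.** A set $E$ of finite perimeter is a *subsolution* for a function $V$ in an open set $U$ if $P(E)-P(E\setminus E')\le\int_{E'}V$ for every Borel set $E'\subset E$ that is relatively compact in $U$.

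This property persists when $V$ is increased. By (2), $\hat E$ is a subsolution for $(\hat f-\lambda)/\beta$ everywhere. Its complement is a subsolution for $(\lambda-\hat f)/\beta$ in $\Omega$.

**LEMMA 1.** *Let $\xi$ be tame and $|o|\le R+1$. If $E$ is a subsolution for $V=\xi-25N/r$ in $B(o,r)$, then $|E\cap B(o,r-3h)|=0$.*

PROOF. *Step 1: the inner half of the ball is empty.* Let $E'=E\cap B(o,t)$ and $v(t)=|E'|$. For almost every $t<r$ we have $P(E)-P(E\setminus E')=P(E')-2v'(t)$. By T1 and Gauss–Green,
$$2v'\ge\tfrac12P(E')+24Nv/r.$$
Let $\varrho(t)\le t$ be the radius of a ball of volume $v(t)$. The isoperimetric inequality gives $\varrho'\ge\frac14+12\varrho/r$ wherever $\varrho>0$. If $\varrho(r/2)>0$, then $\varrho(3r/4)\ge r/16$ and $\varrho(r)\ge e^3r/16>r$, which is impossible. So the distance $r^*$ from $o$ to the support of $E$ is at least $r/2$.

*Step 2: localization.* Suppose that $r^*<r-3h$, and let $x_0$ be a point of the support nearest to $o$. Choose a frame of the net that approximates one with origin $x_0$ and $z$-axis pointing to $o$. Let $\Psi(y,s)=(y,w(y,s))$, with $w$ from T2.

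On $\Psi(\bar Z)$ we have $|y|\le\ell$ and $-1.1h\le z\le5.1h$. Hence $\Psi(\bar Z)\subset B(o,r^*+2.5h)\subset B(o,r)$. The support of $E$ avoids $B(o,r^*)$, so its points in $\Psi(\bar Z)$ satisfy $z\le2|y|^2/r+h/5$. Up to a null set, therefore,
$$\tilde E:=\{(y,s)\in Z:\Psi(y,s)\in E\}\subset\{s\le0.3h-2|y|^2/r\}.$$
Thus $\tilde E$ stays away from the top and the side of $Z$. Also $x_0=\Psi(y_0,s_0)$ for some $(y_0,s_0)\in Z$ with $|s_0|\le h/4$. We obtain a contradiction by showing that $\tilde E\cap\{s>-h/2\}$ is null.

*Step 3: calibration.* Let $\tilde E_{>t}=\tilde E\cap\{s>t\}$. Let $S_t$ be the part of the reduced boundary of $\tilde E$ in $\{s>t\}$, with outer normal $\nu=(\nu_y,\nu_s)$. Let $E_t\subset D$ be the slice of $\tilde E$ at $s=t$, with measure $a(t)$, and put $\mathbf e=(0,1)$. The relations below hold for almost every $t\in(-h,h)$.

The map $\Psi$ multiplies area by $|\mathsf C\nu|$, where $\mathsf C\nu=(w_s\nu_y-\nu_s\nabla w,\ \nu_s)$. The vector field
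$$\zeta=\mathsf C^\top\mathsf C\mathbf e/|\mathsf C\mathbf e|=\big(-w_s\Phi(\nabla w),\ \sqrt{1+|\nabla w|^2}\big)$$
satisfies $\zeta\cdot\mathbf e=|\mathsf C\mathbf e|$ and $\operatorname{Div}\zeta=-w_s\operatorname{div}\Phi(\nabla w)$. Since $\mathsf C$ and $\mathsf C^{-1}$ are bounded,
$$|\mathsf C\nu|-\zeta\cdot\nu=\frac{|\mathsf C\nu|}2\Big|\frac{\mathsf C\nu}{|\mathsf C\nu|}-\frac{\mathsf C\mathbf e}{|\mathsf C\mathbf e|}\Big|^2\ge c|\nu-\mathbf e|^2.$$
Gauss–Green, the subsolution property and T2 give
$$\begin{aligned}\int_{S_t}(|\mathsf C\nu|-\zeta\cdot\nu)&=P(E)-P(E\setminus\Psi\tilde E_{>t})-\int_{\tilde E_{>t}}\operatorname{Div}\zeta\\&\le\int_{\tilde E_{>t}}\big(\mathcal R[w]-25Nw_s/r\big)\le\int_{S_t}F\cdot\nu_y.\end{aligned}$$
Put $\mathcal E=\int_{S_t}|\nu-\mathbf e|^2$. Since $|\nu_y|\le|\nu-\mathbf e|$, Cauchy–Schwarz yields $\mathcal E\le C\int_{S_t}F^{*2}$.

Now $1=\nu_s+\frac12|\nu-\mathbf e|^2$, and $\int_{S_t}\varphi(y)\nu_s=\int_{E_t}\varphi$ for continuous $\varphi$. Hence $S_t$ has area $a(t)+\mathcal E/2$, and
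$$\int_{S_t}F^{*2}\le\int_{E_t}F^{*2}+c_1^2\mathcal E/2.$$
For small $c_1$ it follows that $\mathcal E\le C\int_{E_t}F^{*2}$ and that $S_t$ has area at most $Ca(t)$.

*Step 4: extinction.* We finish with a form of De Giorgi's truncation argument. Put $Y(t)=\int_t^ha(s)^{1-1/d}ds$, where $a^0$ means $1\{a>0\}$. The isoperimetric inequality in the slices, the slicing formula and Hölder's inequality give
$$Y(t)\le C\int_{S_t}|\nu_y|\le C\sqrt{\mathcal E\,a(t)}\le\varkappa\,a(t)^{1-1/p},\qquad\varkappa=Cc_1h\ell^{d/p-1}.$$
Thus $-Y'\ge(Y/\varkappa)^\vartheta$ where $Y>0$, with $\vartheta=(1-1/d)/(1-1/p)<1$. Also $Y(-h)\le\varkappa|D|^{1-1/p}$. So $Y$ reaches zero within a length
$$\frac{\varkappa^\vartheta Y(-h)^{1-\vartheta}}{1-\vartheta}\le C\varkappa\ell^{1-d/p}\le Cc_1h.$$
This is at most $h/2$ when $c_1$ is small. □

For $\theta\in[\lambda/2,3\lambda/2]$, let $\Pi_\theta$ be a Poisson process on $\mathbb R^N$ of intensity $n\theta$. Consider
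$$\xi=\pm\beta^{-1}\Big(n^{-1}\sum_{x\in\Pi_\theta}K_h(\cdot-x)-\theta\Big).\tag{6}$$

**LEMMA 2.** *If (6) is tame with high probability, uniformly in $\theta$ and the sign, then (5) holds with high probability, uniformly over $\mathcal F(\gamma,\alpha)$.*

PROOF. Take a Poisson process of intensity $n$ on $\mathbb R^N\times(0,\infty)$, and obtain $\Pi_\theta$ by projecting its points below height $\theta$. With probability at least $1/(3\sqrt n)$, exactly $n$ points lie below the graph of $f$. Given this event, their projections are distributed as the sample.

So we may assume that both of the following fields are tame: (6) with sign $+$ and $\theta_-=\lambda-25N\beta/r$, and (6) with sign $-$ and $\theta_+=\lambda+25N\beta/r$.

Suppose that $|o|\le R+1$ and that $B(o,r+2h)$ lies outside $G$. By A2, $f\le\theta_-$ on $B(o,r+h)$. Hence $(\hat f-\lambda)/\beta\le\xi-25N/r$ on $B(o,r)$, and Lemma 1 shows that $\hat E$ is null in $B(o,r-3h)$. If $B(o,r+2h)\subset G$, the same argument with $\theta_+$ applies to the complement of $\hat E$.

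It remains to find such balls. Let $x\in\partial G$, with $\nu$ from A1, and put $o_\pm=x\pm(r+3h)\nu$. If $x+v\in B(o_\pm,r+2h)$ and $z=\pm v\cdot\nu$, then $z>h$ and $|v|^2<2(r+3h)z\le4rz$. Therefore
$$L|v|^\gamma<h^{1-\gamma/2}z^{\gamma/2}\le z.$$
So these two balls lie outside and inside $G$, respectively.

Let $x'\in\bar\Omega$ have $\delta(x')>6h$. If $\delta(x')\ge r+2h$, use $o=x'$. Otherwise let $x$ be a nearest boundary point. Since $\gamma>1$, A1 forces $x'=x\pm\delta(x')\nu$, and then $x'\in B(o_\pm,r-3h)$. This proves the first part of (5). The second part follows because $x-8h\nu\in G$ and $\delta(x-8h\nu)\ge7h$ for every $x\in\partial G$. □

### Scales and kernels

Put
$$m=nh^N,\qquad M=\ell/h,\qquad\tau=(n\beta h^d)^{-1},\qquad\sigma=\tau\sqrt m,\qquad\omega=\sigma M^{2-d/2}.$$
By (4),
$$\omega^2\asymp(nh^{\Theta_0})^{-1},\qquad\sigma^2\asymp(nh^{\Theta_1})^{-1},\qquad\tau\asymp(nh^{\Theta_2})^{-1}.\tag{7}$$
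In both Theorem 1 and Theorem 2, $\sigma$ and $\tau$ are bounded by a negative power of $n$.

Let $\Gamma$ be the fundamental solution of the Laplacian on $\mathbb R^d$. Let $\phi$ be a smooth radial probability density on the unit ball, and put $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$ and $\Gamma_\rho=\Gamma-\Gamma*\phi_\rho$. By the mean value property, $\Gamma_\rho$ is supported in $\{|y|\le\rho\}$. Moreover,
$$\Delta(\Gamma_\rho*X)=X-\phi_\rho*X,\qquad\|\Gamma_\rho\|_1\le C\rho^2,\qquad|\nabla\Gamma_\rho(y)|\le C|y|^{1-d}.\tag{8}$$
For $\rho\ge1$ we have $|\nabla^2(\Gamma_\rho-\Gamma_1)|\le C(1+|y|)^{-d}$, so
$$\nabla^2(\Gamma_\rho*X)=\nabla\Gamma_1*\nabla X+k_\rho*X,\qquad\|k_\rho\|_1\le C\log(2\rho).\tag{9}$$

**LEMMA 3.** *Under the assumptions of Theorem 1 or 2, the field (6) satisfies T1 with high probability.*

PROOF. Use (8) in $\mathbb R^N$ with $\rho=1$, and take $F=\nabla\Gamma_1*\xi$ and $g=\phi*\xi$. At a point $x$, both are compensated Poisson integrals with kernels bounded by
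$$C(n\beta)^{-1}(h+|x-x'|)^{1-N}\,1\{|x-x'|\le2\}.$$
These kernels are at most $C\tau$, and the variances are at most $C\sigma^2\log n$. Bernstein's inequality gives $|F|+|g|\le C(\sigma+\tau)\log n=o(1)$ with high probability. The bound extends from a net of polynomial size to all of $B(0,R+2)$, because with high probability the fields are $n^C$-Lipschitz there. □

To verify T2, fix a frame, measure lengths in units of $h$, and multiply $\xi$ by $h$. Then
$$\xi=\pm\tau\int K(\cdot-x)\,\{\Pi(dx)-\theta m\,dx\},$$
where $\Pi$ is Poisson of intensity $\theta m$. In T2 the triple $(h,\ell,r)$ becomes $(1,M,M^2)$. We use these units in the next two proofs.

### Proof of Theorem 1

Define
$$H(\rho)=\tau\rho^{2-d}(1+m\rho^d)^{1/2}\le\tau\rho^{2-d}+\sigma\rho^{2-d/2}.$$
This will be the displacement of a leaf at horizontal scale $\rho$. Both terms on the right are monotone in $\rho$, and $\tau M\le C\omega^2$ when $d=1$. By (7), there is therefore $\kappa_1>0$ such that
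$$H(\rho)\le n^{-\kappa_1}\qquad(1\le\rho\le M).\tag{10}$$

We first compute the effect of a reparametrization. Given $\psi(y,s)$, write $X^\circ(y,s)=X(y,s+\psi(y,s))$.

**LEMMA 4.** *For smooth $w$ and $\psi$,*
$$\mathcal R[w^\circ]=(1+\psi_s)\{\mathcal R[w]^\circ+\Delta\psi+\operatorname{div}F_1+g_1\}.\tag{11}$$
*Here $F_1$ is a matrix times $\nabla\psi$. The matrix is a smooth function of $U=((\nabla w)^\circ,(w_s)^\circ-1,\nabla\psi)$ that vanishes at $U=0$. The term $g_1$ is linear in $((\nabla w_s)^\circ,(w_{ss})^\circ)$ and quadratic in $\nabla\psi$, with coefficients that are smooth functions of $U$. All these functions and their derivatives grow at most polynomially.*

PROOF. Put $v=(\nabla w)^\circ$, $\chi=(w_s)^\circ$ and $W=\Phi(v+\chi\nabla\psi)-\Phi(v)$. Then $\Phi(\nabla(w^\circ))=\Phi(v)+W$ and $\partial_s(w^\circ)=(1+\psi_s)\chi$. The chain rule gives
$$\operatorname{div}\Phi(v)=(\operatorname{div}\Phi(\nabla w))^\circ+\nabla\psi\cdot\Phi'(v)(\nabla w_s)^\circ,$$
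$$\chi\operatorname{div}W=\operatorname{div}(\chi W)-W\cdot\{(\nabla w_s)^\circ+(w_{ss})^\circ\nabla\psi\}.$$
The matrix $\Phi'$ is symmetric, so (11) holds with
$$F_1=\chi W-\nabla\psi,\qquad g_1=-\{W-\chi\Phi'(v)\nabla\psi\}\cdot(\nabla w_s)^\circ-(w_{ss})^\circ\,W\cdot\nabla\psi.$$
Taylor's formula gives the stated structure, since $\Phi'(0)=I$ and all derivatives of $\Phi$ are bounded. □

The absence from $g_1$ of a term linear in $\nabla\psi$ is the cancellation mentioned in Section 1.

**DEFINITION 3.** A *field* is a smooth random function $X(y,s)$ obtained from $\Pi$ by a rule that commutes with translations. It has *range* $\rho$ if $X(y,s)$ depends only on the points $(y',z')$ with $|y'-y|\le C\rho$ and $|z'-s|\le C$.

We write $X\prec B$ if, for every multi-index $\iota$, every $j<\infty$ and every $\epsilon>0$,
$$\|\partial^\iota X(0)\|_{L^j(\mathbb P)}\le C_{\iota,j,\epsilon}\,n^\epsilon B.$$
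We write $X=O_\rho(B)$ if $X=\operatorname{div}F+g$ for fields $F,g$ of range $\rho$ with $F\prec B/\rho$ and $g\prec B/\rho^2$.

The symbol $\prec$ is a moment version of the stochastic domination of Erdős, Knowles and Yau (2013). By stationarity and the Sobolev inequality, the same moment bounds hold for suprema over unit cubes. The inequalities of Hölder and Minkowski and the chain rule then give four rules.

- Bounds add and multiply, and they pass to derivatives.
- Convolution with a kernel $k$ multiplies a bound by $\|k\|_1$.
- A smooth function whose derivatives grow polynomially maps $X\prec B\le1$ to a field that is $\prec1$. The image is $\prec B$ if the function vanishes at zero.
- If $|\psi|\le1$, $\psi\prec B'\le1$ and $X\prec B$, then $X^\circ\prec B$ and $X^\circ-X\prec BB'$.

**LEMMA 5.** *Let $1\le\rho\le\rho'\le M$. Let $X\prec H(\rho)/\rho^2$ be a centered field of range $\rho$. If $|k|\le C\rho'^{-d}$ and $k$ is supported in $\{|y|\le\rho'\}$, then $k*X\prec H(\rho')/\rho'^2$.*

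PROOF. The derivatives of $X$ satisfy the same assumptions, so it suffices to bound $k*X(0)$. Put $\Lambda=\rho'/\rho$ and $B=H(\rho)/\rho^2$. Cut the support of $k$ into $O(\Lambda^d)$ cubes of side $\rho$. This writes $k*X(0)=\sum Y_i$, where the $Y_i$ are centered and fall into boundedly many groups of independent variables. Also $\|Y_i\|_j\le Cn^\epsilon B\Lambda^{-d}$.

The variable $Y_i$ takes a fixed value unless its region of dependence contains a point of $\Pi$. That event has probability at most $\pi=\min\{1,Cm\rho^d\}$. Comparison with an independent copy and Hölder's inequality give $\operatorname{Var}Y_i\le C\|Y_i\|_j^2\pi^{1-2/j}$. By Rosenthal's inequality,
$$\Big\|\sum Y_i\Big\|_j\le Cn^\epsilon B\big(\Lambda^{-d/2}\pi^{1/2-1/j}+\Lambda^{-d+d/j}\big).$$
Since $\Lambda$ and $1/\pi$ are at most $n^C$, and $j$ can be arbitrarily large,
$$k*X\prec B\Lambda^{-d}(1+\Lambda^d\pi)^{1/2}.$$
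The lemma follows from $(1+m\rho^d)(1+\Lambda^d\pi)\le C(1+m\rho'^d)$. □

Fix an integer $i_0\ge2(d+2)/\kappa_1$, and put $\Lambda=M^{1/i_0}$ and $\eta=\Lambda^2n^{-\kappa_1}$. Since $M\le n$, we have $\eta\le\min\{\Lambda^{-d},n^{-\kappa_1/2}\}$.

**LEMMA 6.** *For $0\le i\le i_0$ and $\rho=\Lambda^i$ there is $w$ such that $w-s$ is a field of range $\rho$ and*
$$|w-s|\le i,\qquad w-s\prec\eta,\qquad\mathcal R[w]=O_\rho(H(\rho)).$$

PROOF. For $i=0$ take $w=s$. Then $\mathcal R[w]=\xi\prec\tau(1+m)^{1/2}=H(1)$ by Bernstein's inequality.

Suppose that $w$ has been constructed at scale $\rho$, with $\mathcal R=\mathcal R[w]=\operatorname{div}F+g$. Put $\rho'=\Lambda\rho$ and $B=\Lambda^2H(\rho)$. By (10), $B\le\eta$.

*The residual averages out.* We have the identity
$$\mathcal R=\xi+\operatorname{div}\{w_s\Phi(\nabla w)\}+\partial_s\Big\{\int_s^{w(y,s)}\xi(y,z)\,dz-\sqrt{1+|\nabla w|^2}\Big\}.$$
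The expressions in braces are stationary, and they and their derivatives are integrable. Hence $\mathbb E\mathcal R=0$, and so $\mathbb Eg=0$. Apply Lemma 5 to $g$ with the kernel $\phi_{\rho'}$, and to $(F-\mathbb EF)/\rho$ with the kernel $\rho\nabla\phi_{\rho'}$. This gives
$$\phi_{\rho'}*\mathcal R\prec H(\rho')/\rho'^2.\tag{12}$$

*The rest is absorbed by bending the leaves.* Note that $\mathcal R=O_{\rho'}(B)$. Set
$$u=-\Gamma_{\rho'}*\mathcal R,\qquad\psi=\sin u.$$
The sine serves only to keep $|\psi|\le1$ for every configuration. By (8) and (9), $u$ and $\psi$ are $\prec B$, while $\nabla u$ and $\nabla\psi$ are $\prec B/\rho'$. Thus $w^\circ-s=(w-s)^\circ+\psi$ has range $\rho'$, is bounded by $i+1$, and is $\prec\eta$.

We now estimate the terms of (11). First,
$$\Delta\psi=\Delta u+\operatorname{div}\{(\cos u-1)\nabla u\}=-\mathcal R+\phi_{\rho'}*\mathcal R+O_{\rho'}(\eta B).$$
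Second,
$$\mathcal R^\circ-\mathcal R=\operatorname{div}(F^\circ-F)-(F_s)^\circ\cdot\nabla\psi+(g^\circ-g)=O_{\rho'}(\eta B).$$
Third, Lemma 4 gives $F_1\prec\eta B/\rho'$ and $g_1\prec\eta B^2/\rho'^2$.

The expression in braces in (11) is therefore $\phi_{\rho'}*\mathcal R+O_{\rho'}(\eta B)$. Since
$$\eta B\le\Lambda^{2-d}H(\rho)\le H(\rho'),$$
(12) shows that this expression is $O_{\rho'}(H(\rho'))$. Multiplication by $1+\psi_s$ preserves that form, because
$$\psi_s\operatorname{div}\tilde F=\operatorname{div}(\psi_s\tilde F)-\nabla\psi_s\cdot\tilde F,\qquad\psi_s\prec1,\qquad\nabla\psi_s\prec1/\rho'.$$
So $w^\circ$ has the required properties at scale $\rho'$. The number of steps does not depend on $n$. □

Take $w,F,g$ from Lemma 6 at scale $\rho=M$, and put $\eta_1=n^{-\kappa_1/4}$. By (10), Markov's inequality and a union bound, the following holds with high probability. On $\{|y|\le M,\ |s|\le6\}$, the fields $w-s$, $MF$ and $M^2g$, and their derivatives up to order two, are bounded by $\eta_1$.

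On this event apply Lemma 4 once more, with $\psi=q=4|y|^2/M^2$. On $Z$ we get
$$\mathcal R[w^\circ]=\operatorname{div}(F^\circ+F_1)+8d/M^2+\{g^\circ+g_1-(F_s)^\circ\cdot\nabla q\}.$$
Since $|\nabla q|\le8/M$, the last term is $O(\eta_1/M^2)$, and
$$|F^\circ+F_1|\le C(\eta_1+1/M)/M=o(1/M).$$
Also $w^\circ-s-q$, $\nabla(w^\circ)$ and $\partial_s(w^\circ)-1$ are $o(1)$. Thus T2 holds in this frame. A union bound over the net, with Lemmas 2 and 3, completes the proof. □

### Proof of Theorem 2

Here the choice $w=s+q$ suffices. Put $\xi^q(y,s)=\xi(y,s+q(y))$, $F=\nabla\Gamma_M*\xi^q$ and $g=\phi_M*\xi^q$. Since $0\le\Phi'\le I$, (8) gives
$$\mathcal R[w]\le\operatorname{div}F+g+8d/M^2.$$
By (7), $\omega^2\log n\le CA^{-\Theta_0}$, which is as small as we wish. For $d=1$ we have $\tau\le C\omega^2/M$. For $d=2$, the assumption on $\alpha$ gives $\Theta_0\ge3$, so $m\ge1$ and $\tau\le\omega/M$.

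At $(y,s)\in Z$, the fields $F$, $F_s$ and $g$ are compensated Poisson integrals over $\{|y'|\le3M,\ |z'|\le18\}$. The kernels of $F$ and $F_s$ are bounded by $C\tau k(y-y')$, where
$$k(y)=(1+|y|)^{1-d}\,1\{|y|\le4M\}.$$
Their variances are at most $C\omega^2M^{-2}\log n$. The kernel of $g$ is bounded by $C\tau M^{-d}\le C\omega^2/M^2$, and its variance is at most $C\omega^2/M^4$. Bernstein's inequality and a net, as in Lemma 3, give with high probability
$$\sup_Z|g|\le M^{-2},\qquad\sup_Z|F|\le C\omega M^{-1}\log n=o(1).$$

Let $\|\cdot\|$ be the $L^p$ norm for the uniform probability on $Z$, and let $X$ be a component of $F$ or $F_s$. The pointwise Bernstein bound gives $\mathbb E\|X\|\le C\omega\sqrt{\log n}/M$.

We use the following inequality of Reynaud-Bouret (2003, Corollary 2). Let $S$ be the supremum of the absolute values of countably many compensated Poisson integrals, with kernels bounded by $U$ and variances at most $v$. Then
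$$\mathbb P\big(S>2\mathbb ES+C\sqrt{vt}+CUt\big)\le e^{-t}.$$

By duality, $\|X\|$ is such a supremum, over a countable dense subset of the unit ball of $L^{p'}$, where $1/p+1/p'=1$. Hölder's inequality gives $U\le C\tau M^{-d/p}\|k\|_p$. This is $O(\tau)$ for $d=1$ and $O(\tau M^{-2/p})$ for $d=2$. In both cases $U\le C\omega^2/M$.

For the variance, let $\varphi(y)$ be the average over $s$ of the absolute value of a dual function, so that $\|\varphi\|_{L^{p'}(\mathbb R^d)}\le CM^{d/p'}$. Define $p_1<2$ by $1/p_1=1/2+1/p$. Young's inequality gives
$$\|\varphi*k\|_2\le\|\varphi\|_{p'}\|k\|_{p_1}\le CM^{d/p'}M^{1-d+d/p_1}=CM^{1+d/2}.$$
Hence $v\le C\tau^2mM^{-2d}M^{2+d}=C\omega^2/M^2$. With high probability, therefore,
$$\|F\|+\|F_s\|\le C\big(\omega\sqrt{\log n}+\omega^2\log n\big)/M.$$
Since $F^*(y)\le\int_{-1}^1(|F|+|F_s|)\,ds$, property T2 holds for $A$ large. Lemmas 2 and 3 finish the proof. □

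### Proof of Theorem 3

We return to the original units. A small penalty will admit a spurious droplet, and a large one will push the boundary into a hole. Constants here do not depend on $h$ or $\beta$.

*The test densities.* Fix $r_1\le1/3$ with $2\lambda|B(0,3r_1)|\le1/2$. For $\rho\in[r_1,2r_1]$ let $G_\rho=\{\rho\le|x|\le3r_1\}$ and
$$f_\rho(x)=\begin{cases}\lambda-b(\rho-|x|)^\alpha,&|x|<\rho,\\2\lambda,&x\in G_\rho,\\0,&3r_1<|x|\le R+3.\end{cases}$$
Spread the remaining mass over $\{|x|>R+3\}$ with density at most $\lambda/2$. These densities belong to every large class $\mathcal F(2,\alpha)$.

Put $\bar f_\rho=K_h*f_\rho$. Near the outer sphere, $\bar f_\rho$ is radially nonincreasing and does not depend on $\rho$. It crosses $\lambda$ at a radius $r_2$ with $|r_2-3r_1|\le h$. Set
$$T=cn^{-1/\max\{\Theta_1,\Theta_2\}},\qquad t=\max\{4T,h/2\},\qquad\mu=b(12T)^\alpha\,1\{h\le8T\}.$$
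If $\rho-h/2\le|x|\le\rho+h$, the kernel centered at $x$ puts a fixed positive mass on $G_\rho$. Since $b$ is small, $\bar f_\rho\ge\lambda$ on $\{\rho-h/2\le|x|\le r_2\}$. Together with the formula for $f_\rho$, this gives
$$\bar f_\rho-\lambda\ge-\mu\quad\text{on }\{\rho-t\le|x|\le r_2\}.\tag{13}$$

If a ball $B\subset\Omega$ has $J(B)>0$, then $|\hat E\cap B|>0$, since otherwise adding $B$ would increase $J$. When $h<n^{-2}$, every sample point in $B(0,r_1/2)$ is the center of such a ball, of radius $h$. The theorem then holds. So assume that $h\ge n^{-2}$.

Let $m=nh^N$, and let $k\ge1$ be the least number with $k\log(1+k/m)\ge\log n$. Then
$$k\ge\max\{1,\sqrt m\},\qquad k\log(1+k/m)+k^2/n\le C\log n.\tag{14}$$
Put $\beta_*=k/(nh^d)$. If $h\le8T$, then
$$\beta_*\ge\max\big\{n^{-1}(8T)^{1-N},\ n^{-1/2}(8T)^{1-N/2}\big\}.$$
Hence, if the constant in $T$ is small, we have in all cases
$$\beta_*\ge\max\{\mu,1/n\}.\tag{15}$$
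Let $C_1$ be a large constant, to be fixed in Case 2.

*Case 1: $\beta\le C_1\beta_*$.* Take $f=f_{2r_1}$. Let $B$ be a ball of radius $h/8$ whose center has norm $2r_1-3t/4$. It lies in the region (13), at distance at least $2T$ from the level set.

Let $f'$ be the mixture of $f$ and the uniform density on $B$, the latter with weight $\epsilon=C_2k/n$. We have $n\int_B\hat f=\sum_i\chi(X_i)$, where $\chi=K_h*1_B$ takes values in $[0,1]$ and $\chi\ge c_2>0$ on $B$. By (13)–(15), for $c_0$ small,
$$\mathbb E_{f'}[nJ(B)]\ge c_2C_2k-n(\mu+\epsilon\lambda)|B|-n\beta P(B)\ge(c_2C_2/2-CC_1)k.$$
The variance of $nJ(B)$ is at most $Cm+C_2k\le(C+C_2)k^2$. For $C_2$ large, Chebyshev's inequality gives $\mathbb P_{f'}(J(B)>0)\ge1/2$.

Since $f\ge\lambda/2$ on $B$, the Kullback divergence $\mathcal K$ of $\mathbb P_{f'}$ from $\mathbb P_f$ satisfies
$$\mathcal K\le n\int(f'-f)\log\frac{f'}f\le C_2k\log(1+CC_2k/m)+2n\epsilon^2\le C'\log n,$$
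by (14). Therefore $\mathbb P_f(J(B)>0)\ge\frac14e^{-2\mathcal K}\ge n^{-Q}$ for some $Q$. On this event $d_\infty(\hat G,G)\ge2T$.

*Case 2: $\beta>C_1\beta_*$.* Suppose, for a contradiction, that
$$\mathbb P_{f_\rho}\big(d_\infty(\hat G,G_\rho)>T\big)\le n^{-3}\qquad\text{for all }\rho\in[r_1,2r_1].\tag{16}$$
Define
$$\mathcal J(\rho)=\mathbb E_{f_\rho}\max J,\qquad S_\rho=\{\rho-T\le|x|\le r_2\},\qquad\mathcal D(\rho)=\int_{S_\rho}(\bar f_\rho-\lambda).$$
Note that $0\le\max J\le1$. We bound
$$\Xi=\{\mathcal J(r_1)-\mathcal D(r_1)\}-\{\mathcal J(2r_1)-\mathcal D(2r_1)\}$$
from both sides.

For the upper bound, let $\rho'<\rho\le\rho'+T$. Since $f_{\rho'}\ge f_\rho$ on $B(0,R+3)$, a maximal coupling of the observations gives $\hat f_{\rho'}\ge\hat f_\rho$ on $\Omega$. Use the maximizer for $\rho'$ as a competitor for $\rho$. The difference of the maxima is then at most the integral of $\hat f_{\rho'}-\hat f_\rho$ over that maximizer. By (16) and (13),
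$$\begin{aligned}\mathcal J(\rho')-\mathcal J(\rho)&\le\int_{S_{\rho'}}(\bar f_{\rho'}-\bar f_\rho)+n^{-3}\\&\le\mathcal D(\rho')-\mathcal D(\rho)+\mu|S_{\rho'}\setminus S_\rho|+n^{-3}.\end{aligned}$$
Summing over at most $n$ steps gives
$$\Xi\le C\mu+n^{-2}.\tag{17}$$

For the lower bound, sample from $f_{2r_1}$, and abbreviate $\bar f=\bar f_{2r_1}$ and $G=G_{2r_1}$. Write $\hat f-\bar f=\operatorname{Div}F$, where $F$ is the gradient of the Newtonian potential of $\hat f-\bar f$ in $\mathbb R^N$. The kernel of $F$ is bounded by $Cn^{-1}(h+|x|)^{1-N}$.

Thus $nh^dF(x)$ is a sum of independent, centered, uniformly bounded vectors. Their total variance is at most $Cm$, because $N\ge3$. Bennett's inequality, the definition of $k$ and a net give $\sup_\Omega|F|\le C\beta_*$ with probability at least $1-n^{-3}$. On this event, with $\epsilon_1=C/C_1$,
$$J(E)\le\int_E(\bar f-\lambda)-(1-\epsilon_1)\beta P(E)\qquad(E\subset\Omega).\tag{18}$$

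Let $E$ lie within distance $T$ of $G$, and put $S^0=\{2r_1+h\le|x|\le3r_1-h\}$. We have $\bar f=2\lambda$ on $S^0$, and $\bar f\le\lambda$ beyond radius $r_2$. With (13), this gives
$$\int_E(\bar f-\lambda)\le\mathcal D(2r_1)+C\mu-\lambda|S^0\setminus E|.$$
Next apply Gauss–Green to a fixed smooth vector field of norm at most one that equals the outer normal on $\partial G$. We obtain
$$P(E)\ge P(G)-C|E\triangle G|\ge P(G)-C|S^0\setminus E|-C(h+T).$$
For small $c_0$ we have $C\beta\le\lambda$. Then (16), (18) and the last two displays imply
$$\mathcal J(2r_1)\le\mathcal D(2r_1)-\beta P(G_{2r_1})+C\mu+C\beta(\epsilon_1+h+T)+Cn^{-3}.$$
On the other hand, the deterministic competitor $S_{r_1}$ gives
$$\mathcal J(r_1)\ge\mathcal D(r_1)-\beta P(G_{r_1})-C\beta(h+T).$$

The difference $P(G_{2r_1})-P(G_{r_1})$ is a positive constant. For $C_1$ large and $c_0$ small we conclude that $\Xi\ge c_3\beta-C\mu-Cn^{-3}$, where $c_3$ and $C$ do not depend on $C_1$. By (17) and (15), this forces $\beta\le C\beta_*$, which contradicts $\beta>C_1\beta_*$ once $C_1$ is large. Hence (16) fails, and the theorem follows. □
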